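# The additive gap of the stable set problem in terms of the odd cycle packing number

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be a graph with n vertices and at most k vertex-disjoint odd cycles. Bock, Faenza, Moldenhauer and Ruiz-Vargas gave an approximation scheme for stable set when k = o(n/log n). We ask how the error depends on n and k together.

We prove that G can be made bipartite by removing 28√(nk) + (2k)^{O(1)} vertices. Consequently, for some absolute β > 0 and all 1 ≤ k ≤ n^β, the worst-case additive integrality gap of the edge relaxation is Θ(√(nk)). If moreover k ≥ log^{1+ε} n, then no polynomial-time algorithm estimates the stability number with an error of smaller order, assuming the randomized exponential-time hypothesis.

For k near n/log n, this law fails. Using random non-orientable surfaces, we show that for k = ρn/log n, with 0 < ρ ≤ 1 fixed, the worst-case gap lies between Ω(n√(ρ/log(2/ρ))) and O(n√ρ). The classical examples give only Ω(ρn).

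## 1 Introduction

The stability number α(G) of a graph G is the largest number of pairwise non-adjacent vertices. Its simplest upper bound is the edge relaxation

LP(G) = max { Σ_v x_v : A_G x ≤ 1, 0 ≤ x ≤ 1 },

where A_G is the edge-node incidence matrix. We write gap(G) = LP(G) − α(G).

The gap vanishes on bipartite graphs, and there are two standard ways to measure how far G is from being bipartite. The odd cycle packing number ocp(G) is the maximum number of vertex-disjoint odd cycles. The largest sub-determinant of A_G in absolute value is 2^{ocp(G)} [16]. The odd cycle transversal number oct(G) is the minimum number of vertices meeting all odd cycles. Deleting a vertex lowers LP by at most one, so

gap(G) ≤ oct(G).

Neither gap(G) nor oct(G) is bounded by a function of ocp(G) alone, so the number n of vertices has to enter.

The algorithm of Bock, Faenza, Moldenhauer and Ruiz-Vargas [2] deletes short odd cycles and then applies a theorem of Győri, Kostochka and Łuczak [18]. Balancing the two steps gives oct = O(√(nk log n)) when ocp ≤ k. Accordingly, their scheme reaches ratio 1 + δ when ocp is at most a small multiple of δ²n/log n.

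The classical examples do not explain this bound. Taking k disjoint Escher walls [20] gives Ω(√(nk)), and expanders of large girth give Ω(k log k). Both are consistent with a threshold of δn/log n. This leads to our questions:

*How large can gap(G) and oct(G) be for given n and ocp(G)? Can any efficient algorithm guarantee a smaller additive error than the edge relaxation?*

**Our contribution.** We first show that the logarithm can be reduced in general, and removed when k is small.

**Theorem 1 (Upper bounds).** *There is a constant C such that the following holds whenever ocp(G) ≤ k and k ≥ 1.*

*(a) An odd cycle transversal of size at most 18√(nk ln(4k+1)) can be found in polynomial time.*

*(b) oct(G) ≤ 28√(nk) + (2k)^C.*

Part (a) also yields a stable set within the same additive error of α(G). We prove part (b) only as an existence statement, which suffices to bound the error of LP(G).

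One might now expect the answer to be √(nk) + k log k throughout. It is not: the square root of the Escher wall and the logarithm of the expander can occur together.

**Theorem 2 (Lower bound).** *There is c > 0 such that, for all sufficiently large n and all 1 ≤ k ≤ n/log n, some n-vertex graph of maximum degree 4 has ocp(G) ≤ k and*

gap(G) ≥ c √( nk · log n / log(2n/(k log n)) ).

In particular, for fixed small δ there are graphs with ocp = O(δ² log(1/δ) · n/log n) and gap at least 2δn. On these graphs the acceptance test of [2, Algorithm 4] fails, however the deleted vertices are chosen. So the δ² in its analysis is correct up to the factor log(1/δ).

The same construction limits every efficient algorithm.

**Theorem 3 (Hardness).** *There is c > 0 such that the following holds for every ε > 0 and every polynomial-time computable k = k(n). Consider n-vertex graphs of maximum degree 4 with ocp ≤ k.*

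*(a) If n^ε ≤ k ≤ n, then α cannot be estimated within additive error c√(nk) in polynomial time, unless P = NP.*

*(b) If log^{1+ε} n ≤ k ≤ n/log n, then α cannot be estimated within additive error c√(nk · log n/log(n/k)) in polynomial time, unless the randomized ETH fails.*

Together, these theorems answer both questions up to constant factors in a polynomial range of k.

**Corollary 4.** *There is β > 0 such that, for 1 ≤ k ≤ n^β, the maxima of gap and of oct over n-vertex graphs with ocp ≤ k are both Θ(√(nk)). If also k ≥ log^{1+ε} n and k is polynomial-time computable, then, under the randomized ETH, no polynomial-time estimate of α has a worst-case error of smaller order than that of LP.*

For k > n^β, our upper and lower bounds on the gap differ by a factor O(√log(2n/(k log n))). We leave this open and expect Theorem 2 to be tight. Also, for k = Θ(n/log n), Theorem 3(b) is weaker than Theorem 2 by a factor of order √(log log n).

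**Organization of the paper.** Section 2 proves Theorem 1, starting with the elementary part (a). Section 3 gives the construction and derives Theorems 2 and 3. The two sections can be read independently.

### 1.1 Notation

We write log for the binary logarithm, and ∂K for the set of neighbors of a subgraph K that lie outside it. A *transversal* is a vertex set meeting all odd cycles. Disjoint cycles are *separated* if no edge joins two of them.

A *signed graph* has a sign in Z₂ on each edge, and may have parallel edges. A closed walk is odd if its signs sum to 1. A signed graph has no odd cycle exactly when it has a *potential*, that is, a map π: V → Z₂ such that each edge uv has sign π(u) + π(v).

Let K be a connected graph embedded in a surface. Its *closing* Σ_K is obtained by capping the boundary circles of a thin neighborhood of K with discs. These discs are the *faces* of K. The faces of a disconnected graph are those of its components. The closings of disjoint subgraphs have Euler genera summing to at most that of the surface.

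The triangulation T(K) is obtained by placing a node in each face and joining it to every corner of that face. The *representativity* of an embedded graph is the least number of vertices on a non-contractible closed curve that meets the graph only in vertices. It is infinite on the sphere.

Homology is taken over Z₂. We put ω(γ) = 1 if the closed curve γ is one-sided, and ω(γ) = 0 otherwise. The map ω is linear on homology, and ω(γ) equals the self-intersection number γ·γ.

### 1.2 Related work

For fixed k, stable set is solvable in polynomial time [10], with an exponent that grows with k. The link between odd cycles and one-sided curves is central there and in [5]. Choi et al. [4] develop this structure theory with polynomial bounds. The outline of Section 2.3 follows these works. For Theorem 1(b), we need in addition that the genus that matters is linear in k, and that apices and vortices cost only an additive term. Transversals of size O(√n) in quadrangulations of the projective plane were studied by Esperet and Stehlík [9].

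Our upper bounds borrow four techniques:

- region growing, from [12];
- potentials for packing parallel curves, from [22];
- planarization by layers, from [7];
- removal of clique minors behind small separators, from [15].

The counting argument in Section 3.2 adapts an idea of Guth, Parlier and Young [17]. They showed that random surfaces have no short pants decomposition by counting the surfaces that can be reassembled from one. Finding a shortest curve that makes a surface orientable is known to be NP-hard [3].

The randomized exponential-time hypothesis (ETH) states that, for some a > 0, 3-SAT with m variables has no randomized algorithm running in time O(2^{am}).

## 2 Odd cycle transversals

### 2.1 A first algorithm

At any length scale, a maximal packing of odd cycles is covered by O(k) balls. It is enough to grow regions around their centers.

> **Algorithm 1: Transversal by doubling**
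>
> *Input:* a graph G and an integer r ≥ 1. *Output:* a transversal X.
>
> 1. Let X be the vertex set of a maximal family of disjoint odd cycles of length at most 4r+1. Set G′ = G − X.
> 2. While G′ is not bipartite:
>    - i) Take a maximal family of disjoint odd cycles of length at most 8r+1 in G′. On each, choose four centers so that every vertex of the cycle is within distance r of one of them. Let q be the number of centers, and set U = V(G′).
>    - ii) For each center z in turn, let A_j = {v ∈ U : dist_{G′}(z,v) ≤ j}. Choose j ∈ {r, …, 2r−1} minimizing (|A_{j+1}| + n/q)/(|A_j| + n/q). Add A_{j+1} ∖ A_j to X and remove A_{j+1} from U.
>    - iii) Set G′ = G′[U] and double r.
> 3. Return X.

**Proof of Theorem 1(a).** At the start of each iteration, G′ has no odd cycle of length at most 4r+1. This holds initially. It is preserved because Step ii) removes every vertex of the family chosen in Step i).

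Hence balls of radius 2r in G′ are bipartite. Each chosen A_j lies in such a ball and is a union of components of G − X. So X is a transversal. There are O(log n) iterations.

Put L = ln(4k+1) and suppose r ≥ L. The r ratios in Step ii) have product at most q + 1 ≤ 4k + 1, so the smallest is at most e^{L/r} ≤ 1 + 2L/r. The chosen sets A_j are disjoint, so an iteration adds at most (2L/r)·2n vertices. Summing over the doubling values of r gives

|X| ≤ k(4r+1) + 8Ln/r.

If n ≥ kL, the choice r = ⌈√(nL/k)⌉ gives |X| ≤ 18√(nkL). If n < kL, the bound is trivial. We need not know k, since we can try every r ≤ n. ∎

### 2.2 Graphs on surfaces

The main term in Theorem 1(b) comes from the following lemma. The set Ω will later hold the attachments of vortices, whose deletion is expensive. We write poly for any quantity bounded by a fixed polynomial in h and k.

**Lemma 5.** *Let h, k ≥ 1, and let H be a signed graph with at most n vertices, embedded in a surface of Euler genus at most h. Let Ω be the vertex set of at most h paths, each of which is part of a facial walk. Suppose that*

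- *some set Z of at most h vertices meets all odd faces, and*
- *H − Ω has no k+1 separated odd cycles.*

*Then H has a transversal with at most 28√(nk) + poly vertices, of which at most poly lie in Ω.*

**Proof.** Put p = 4h². Let W = poly be a sufficiently large multiple of 1920. The conditions on W appear in Steps 3 and 4.

*Step 1: making the representativity large.* Delete Z. Then, while some component K has representativity less than W in Σ_K, delete the vertices on a curve witnessing this.

Each resulting component is embedded non-cellularly in Σ_K, so its closing has smaller Euler genus. There are thus at most h generations of cuts, each with at most h cuts. At most h + h²W vertices are deleted in total.

Call a face of a final component *special* if it is not a face of H, or if it is one of the faces carrying the paths of Ω. All odd faces are special. Every remaining vertex of Ω lies on a special face.

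Each final component has at most p special faces. To see this, consider one deletion and one resulting component K′. The new faces of K′ border regions of its complement that contain deleted vertices. There are at most h such regions when Z is deleted, and only one when the vertices on a curve are deleted. By Euler's formula, the number of their boundary circles exceeds the number of regions by at most h/2. The total is at most h + 3h/2 + h(1 + h/2) ≤ p.

At most k components contain an odd cycle and avoid Ω, and at most poly components meet Ω. We may therefore spend poly vertices on each component that contains an odd cycle. Fix such a component K, and let T = T(K).

*Step 2: making all faces even.* If K has no odd face, put Y = ∅. Otherwise, let d(v) be the distance in T from v to the nodes of the special faces.

Suppose that a component of T[{v : d(v) ≤ j}] contains an odd number of odd faces. The sum modulo 2 of the boundaries of its faces then contains an odd cycle. All vertices of this cycle have d ∈ {j, j+1}. If this happened for each of j = 3, 6, …, 3(k+1), we would have k+1 separated odd cycles avoiding Ω.

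So for some j ≤ 3(k+1), the odd faces can be paired within these components, each of which has diameter at most p(2j+1). Join each pair by an alternating sequence of faces and incident vertices. We can do so using a set Y of at most p²(6k+7) vertices.

Changing the signs of an interval of edges around a vertex changes the parities of exactly the two faces at the ends of the interval. Doing this along our sequences gives a signing σ in which all faces are even. It agrees with the original signing on K − Y, and it defines a linear form on the homology of Σ_K. Note that the bound on |Y| does not depend on W.

If this form is zero, then Y is a transversal of K. Assume from now on that it is nonzero.

*Step 3: σ = ω.* Suppose not, and fix a breadth-first search tree of T. Either one fundamental cycle has (σ,ω) = (1,0), or two of them have the values (1,1) and (0,1). Let F be the union of the at most four root paths to the ends of the corresponding non-tree edges.

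Form a closed curve γ by running beside these edges and around the boundary of a thin disc neighborhood of F. Then σ(γ) = 1 and ω(γ) = 0. The curve avoids F, crosses only edges with an end in F, and crosses each edge at most four times.

Since ω(γ) = 0, we can choose a positive side of γ consistently. Let θ(D) be the signed number of crossings of a walk D with γ. Closed walks of length less than W are contractible, so θ vanishes on them.

We claim that |θ(D)| ≤ 40 whenever D has length less than W/2. Follow D, and whenever it reaches one of the four root paths, skip to its last visit to that path. A skipped segment and the corresponding part of the root path form a closed walk of length less than W, because root paths are shortest paths. So skipped segments contribute nothing. At most five segments remain. None has an inner node in F, so each contributes at most 8.

Cutting a closed walk D of length at least W into pieces of length at most W/3 gives |θ(D)| ≤ 160|D|/W. Thus, with r = W/160, the arc lengths 1 + rθ(uv) admit no negative cycle. Hence there is an integer function ψ such that

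|ψ(v) − ψ(u) − rθ(uv)| ≤ 1 for every edge uv.

Modulo r, the function ψ maps T to the cycle Z_r. Adjacent nodes receive values differing by at most one, and a closed walk D winds −θ(D) times around Z_r.

Fix j ∈ Z_r, and join the midpoints of the edges between the values j and j+1 across the triangles. The resulting closed curves together have the same intersection numbers modulo 2 as γ. Their sum is therefore homologous to γ, and one of them has σ = 1. Slide it onto the nodes of value j, and replace each face node by a detour along that face. This gives a σ-odd cycle of K with values in {j−1, j, j+1}.

The multiples j of 4 give W/640 separated cycles. At most |Y| + 2p of them meet Y or a special face. This contradicts the hypothesis once W/640 > k + |Y| + 2p.

*Step 4: the total genus is linear in k.* Now σ = ω ≠ 0, so Σ_K is non-orientable. Let g_K be its Euler genus. We use the following theorem of Gorsky, Seweryn and Wiederrecht [14, Section 15.4].

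> There is a polynomial f such that a graph embedded with representativity at least f(t) in a surface other than the sphere contains, as a minor, every t-vertex graph embeddable in that surface.

Deleting a vertex lowers the representativity by at most one. Deleting all vertices of a face lowers it by at most two, since a curve can be shortcut through the face. So if W ≥ f(5h) + |Y| + 2p, there are g_K disjoint models of K₅ that avoid Y and the special faces.

The closings of these models have positive Euler genera summing to at most g_K. Each therefore has Euler genus one, and each model contains a one-sided cycle. These cycles are odd.

The graph recording which of the g_K cycles are adjacent embeds in Σ_K, so it has at most 6g_K edges. Hence at least g_K/13 of the cycles are separated. Summing over all components with σ = ω ≠ 0, we get

Σ_K g_K ≤ 13k.

*Step 5: meeting the one-sided cycles.* Let λ = ⌈√(n/k)⌉ + 6p, and consider the breadth-first layers of T. The vertices on special faces occupy at most 3p layers. So some residue class of layers modulo λ avoids these vertices and contains at most 2|V(K)|/λ vertices of K. Put those vertices in a set P.

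Let V_a be the homology spanned by the cycles of T in the layers up to a. For each integer a in the chosen residue class, select dim V_{a+λ} − dim V_a fundamental cycles that lie in the layers up to a+λ and extend V_a to V_{a+λ}. Add to P their vertices of K in the layers a+1, …, a+λ.

At most g_K cycles are selected in total. Each contributes at most 2λ vertices, of which at most 6p lie on special faces.

A cycle γ of K − P lies strictly between two consecutive chosen layers a and a+λ. It is homologous to a sum γ′ of cycles in the layers up to a and cycles selected for a. All of these are disjoint from γ, so

ω(γ) = γ·γ = γ·γ′ = 0.

Thus Y ∪ P is a transversal of K. Over all components, the sets P have total size at most 2n/λ + 26kλ ≤ 28√(nk) + poly. ∎

### 2.3 Removing the logarithm in general graphs

A graph is *h-nearly embeddable* if, after deleting at most h *apices*, it is a union G₀ ∪ G₁ ∪ … ∪ G_b with b ≤ h and the following properties.

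- G₀ is embedded in a surface of Euler genus at most h.
- The *vortices* G₁, …, G_b are disjoint.
- The sets Ω_i = V(G₀) ∩ V(G_i) lie on the boundaries of disjoint discs that otherwise avoid G₀.
- Each G_i has a path decomposition (B_u : u ∈ Ω_i), ordered along its disc, with u ∈ B_u and |B_u| ≤ h.

We use four known results.

- **(R1)** [13] There is c₀ such that, if G has a K_t model with t ≥ c₀ℓ√(log ℓ), then one of the following holds. Either G has an odd K_ℓ minor, or there is a set X with |X| < 8ℓ such that the block of G − X meeting all branch sets disjoint from X is bipartite. An odd K_{3j} minor contains j disjoint odd cycles.
- **(R2)** [21, Section 5] Let S ⊆ V(G), and let G have a clique model with at least 2|S| branch sets. Suppose no separation (A₁,A₂) of order less than |S| has S ⊆ A₁ and a branch set inside A₂ ∖ A₁. Then G has a K_{|S|} model with one vertex of S in each branch set.
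- **(R3)** [14, Theorems 1.1 and 16.1] For some h = t^{O(1)}, every K_t-minor-free graph has a tree decomposition of adhesion at most h whose torsos are h-nearly embeddable.
- **(R4)** [8] A graph of Euler genus g has a layering, in which edges join equal or consecutive layers, and a tree decomposition whose bags have at most 2g+3 vertices in each layer.

Let q = 25(k+1). Choose t ≥ 3q, polynomial in k, so that (R1) applies with ℓ = 3(k+1). Take h ≥ 2q as in (R3).

Call G *robust* if G − X has exactly one non-bipartite component whenever |X| ≤ h. For B ⊆ V(G), let G⟨B⟩ be G[B] with ∂K made into a clique for every component K of G − B.

**Lemma 6.** *If G is robust and ocp(G) ≤ k, there is a set B such that G⟨B⟩ is h-nearly embeddable and every component K of G − B is bipartite with |∂K| ≤ h.*

**Proof.** Consider any K_t model in G, and take the set X and the block given by (R1). The parts of G − X that hang from distinct vertices of this block, each taken together with its vertex of attachment, are disjoint. So at most k of them are non-bipartite. Add their vertices of attachment to X. Now |X| ≤ q, and the component Γ of G − X that contains the untouched branch sets is bipartite.

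Choose B minimal subject to two conditions, both of which hold for B = V(G):

1. Every component K of G − B is bipartite and has |∂K| ≤ q.
2. G⟨B⟩ has a minor model in G in which each vertex lies in its own branch set.

We claim that G⟨B⟩ has no K_t minor. Otherwise, lift a K_t model to G, and take X and Γ as above. Let X′ consist of the vertices of B whose branch sets meet X. The component K′ of G⟨B⟩ − X′ containing the untouched branch sets of the clique lies inside Γ.

Among the separations (A₁,A₂) of G⟨B⟩ for which A₂ ∖ A₁ is contained in K′ and contains a branch set of the clique, take one of minimum order. Then S = A₁ ∩ A₂ has at most q vertices. By (R2), the side A₂ can be contracted to a clique on S. So A₁ satisfies condition 2, and the new components of G − A₁ have all their neighbors in S.

Suppose a new component is not bipartite. By robustness, it contains the non-bipartite component of G − (S ∪ X). That component avoids Γ, hence K′, and hence all of B. This contradicts condition 1 for B. So A₁ also satisfies condition 1, contrary to the minimality of B. The claim follows.

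Apply (R3) to G⟨B⟩. Extend the decomposition to G by adding a leaf with bag K ∪ ∂K for each component K of G − B. Orient each tree edge towards the non-bipartite component left by deleting its adhesion set. Some node is a sink, and it is not one of the new leaves. Its bag is the required set. ∎

**Proof of Theorem 1(b).** We reduce in four steps to Lemma 5.

*Step 1: reduction to robust graphs.* If a non-bipartite graph is not robust, delete a set of at most h vertices witnessing this, and continue in each non-bipartite component. Each deletion leaves either no such component or at least two. So there are at most 2k deletions.

We are left with disjoint robust graphs whose orders n_i and packing numbers k_i satisfy Σn_i ≤ n and Σk_i ≤ k. Taking h to be increasing in k, each is also robust with respect to its own k_i. Since Σ√(n_i k_i) ≤ √(nk), we may assume that G is robust.

*Step 2: a signed graph on B.* Take B from Lemma 6 and delete the apices. While K ∪ ∂K induces a non-bipartite graph for some component K of G − B, delete ∂K. The sets K ∪ ∂K treated in this way are disjoint, so this happens at most k times.

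Define a signed graph J on what remains of B. It contains the edges of G, with sign 1. For each component K and each pair u, v ∈ ∂K, it also contains an edge uv whose sign is the parity of the u–v paths in G[K ∪ ∂K].

A transversal of J is a transversal of the remaining graph. Separated odd cycles of J use different components K, so they give disjoint odd cycles of G. Hence J has no k+1 separated odd cycles.

Keep the deleted non-apex vertices as isolated vertices. Then J inherits a near-embedding J₀ ∪ J₁ ∪ … ∪ J_b without apices. Let H be J₀ together with an *auxiliary path* through each Ω_i along its disc. Put Ω = ⋃Ω_i.

*Step 3: signing the auxiliary edges.* Apply (R4) to the union of the triangulations of the components of H. Mark each layer that contains a vertex of Ω. There are at most 3h of these.

Also mark each layer that contains the node of an odd face without auxiliary edges. There are at most 5k of these. Indeed, edges of J between vertices of H span at most two layers, so faces at least five layers apart give separated odd cycles.

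Let J′ be the subgraph of J induced by all vortex vertices and all vertices within two layers of a marked layer. Restrict the tree decomposition to these vertices, and replace each u ∈ Ω by B_u. The auxiliary paths ensure that this is a tree decomposition of J′. Its bags have size poly.

Root this decomposition. Choose a lowest node such that the vertices occurring only at or below it contain an odd cycle. Put its bag in a set Z, discard every vertex occurring at or below it, and repeat. The odd cycles found are separated, so there are at most k rounds. Thus |Z| ≤ poly and J′ − Z has a potential π.

Extend π arbitrarily to Z, and give each auxiliary edge uv the sign π(u) + π(v). Every odd face of H has all its vertices in J′, so it meets Z.

*Step 4: applying Lemma 5.* With h replaced by max(h,|Z|), Lemma 5 gives a transversal X₀ of H. Let

X = Z ∪ X₀ ∪ ⋃ { B_u : u ∈ X₀ ∩ Ω }.

Then |X| ≤ 28√(nk) + poly.

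Suppose J − X has an odd cycle. It does not lie within one vortex, because J′ − Z has a potential. Replace each of its maximal subpaths in a vortex by the auxiliary path with the same ends u and v. Both paths have sign π(u) + π(v).

The replacement avoids X₀, since a vortex path from u to v meets B_w for every w between u and v. We obtain an odd closed walk in H − X₀, a contradiction. So X is a transversal of J, and the theorem follows. ∎

## 3 Stable set

We build graphs on surfaces in which the odd cycles are exactly the one-sided ones. Their stability number can be computed exactly, and their odd cycle packing number can be bounded by counting.

### 3.1 Gluing grids

Let N be even, and take N labeled, oriented hexagons. In each hexagon, three alternate sides are numbered and called *ports*. The other three sides are *free*.

A *gluing* R is a perfect matching of the 3N ports, with each pair declared twisted or untwisted. Identifying the matched ports gives a surface Σ(R) with boundary. Untwisted pairs are identified compatibly with the orientations, and twisted pairs the other way.

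We also view R as a cubic multigraph. In a black and white coloring of its vertices, an edge is *frustrated* if it is untwisted and its ends differ, or twisted and its ends agree. Let φ(R) be the minimum number of frustrated edges over all colorings.

For even s ≥ 2, define the graph G_s(R) as follows. Place a 3s × 3s grid in each hexagon, and divide its top row into three intervals of s vertices, one for each port. For each matched pair of ports, join vertex i of one interval to vertex s+1−i of the other if the pair is untwisted, and to vertex i if it is twisted. An edge that is already present is not doubled.

This graph has 9s²N vertices and maximum degree 4. It embeds in Σ(R), with at most s edges crossing each port.

Give every grid the same checkerboard coloring. Since s is even, the edges whose ends have the same color are exactly those crossing twisted ports. Hence **a cycle of G_s(R) is odd if and only if it is one-sided**.

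**Lemma 7.** *For G = G_s(R), we have LP(G) = 9s²N/2, gap(G) = sφ(R)/2 and ocp(G) ≤ N.*

**Proof.** The graph has a perfect matching, which gives the value of LP.

The intersection matrix of disjoint one-sided curves is the identity, so such curves are independent in homology. The homology of Σ(R) has dimension N/2 plus the number of components, which is at most N. This bounds ocp(G).

Given a coloring of R, select the corresponding color class in each grid. Call an edge of G a *conflict* if both its ends are selected. The conflicts form a matching, and there are s/2 of them for each frustrated edge of R. Dropping one end of each conflict shows that gap(G) ≤ sφ(R)/2.

For the converse, we first show that a grid Q still has a perfect matching after any j black and j white vertices of its top row are removed. Pair the removed vertices by repeatedly choosing two of opposite colors that are consecutive among those not yet paired. Join the d-th pair by a path that descends to row 2d, zigzags through rows 2d−1 and 2d, and ascends again. This is possible because the two columns have opposite parity.

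These paths are disjoint, and each is a union of dominoes of the vertical tiling of Q. Shifting the dominoes along each path frees exactly its two ends, as required.

Now let I be a stable set of G. For each grid Q, choose the color that has fewer top-row vertices outside I, and let j_Q be this number. By the matching property,

|I ∩ Q| ≤ |Q|/2 − j_Q.

Every conflict of the chosen coloring has an end outside I. Hence Σ j_Q ≥ sφ(R)/2. ∎

### 3.2 Most gluings have few disjoint odd cycles

The graph G_s(R) contains s parallel tracks along every edge of R. One might expect this to multiply the number of disjoint odd cycles by s. For almost all gluings, it multiplies it by at most O(log s).

**Lemma 8.** *At most (400sN)^{3N/2} · N^{−k} gluings R satisfy ocp(G_s(R)) ≥ k.*

**Proof.** We give such a gluing a short description.

Take k disjoint one-sided simple closed curves in Σ(R) that together cross each port at most s times. If one of their arcs enters and leaves a hexagon through the same port, push an innermost such arc across that port. This reduces the number of crossings. We may therefore assume that every arc joins two different ports. No curve disappears, since none is contractible.

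*Cutting.* Cut Σ(R) along the curves. Each hexagon falls into one central hexagon, which meets all three ports, and one quadrilateral for each arc. There are at most 3Ns/2 quadrilaterals.

Cutting along a one-sided curve never disconnects a surface. So the quadrilaterals form no closed chains, and they form chains joining the ports of the central hexagons. These chains define a new gluing R′ of the same N labeled hexagons.

The cut surface is determined by R′ and the lengths of its 3N/2 chains. There are at most (e(s+1))^{3N/2} choices for these lengths.

Each curve produces one *new* boundary circle, which covers it twice. If this circle consists of 2L free sides, the cut is undone by identifying side i with side i+L, in the same direction. So R is determined by R′, the chain lengths and the set of new circles.

*Describing R′.* Call two boundary circles of Σ(R′) adjacent if they run along the two sides of an edge of R′. This adjacency graph is connected on each component of Σ(R′), and each component has an old boundary circle.

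For every new circle, choose a *parent edge* leading to a circle that is closer to the old ones. These k edges are distinct. A parent edge identifies two pairs of port endpoints, and exactly one of these pairs lies on the circle that chose it. Mark the two endpoints of that pair.

Record the set of marked endpoints, and the gluing of the ports that have no mark. There are at most 2^{6N}(6N)^{3N/2−k} possible records.

The record determines R′. First glue the unmarked ports. Then, whenever two marked endpoints of unglued ports are joined by a path of free sides, glue their ports so that these endpoints are identified.

Each such step is correct, because the path lies in one circle of R′, and the only marked endpoints on that circle are those of its parent edge. A step is also always available. Among the circles whose parent edge is still unglued, take one farthest from the old circles. Its parent edge is the only unglued edge along it.

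The marks also identify the new circles. So the number of gluings R is at most

2^{6N} (e(s+1))^{3N/2} (6N)^{3N/2−k} ≤ (400sN)^{3N/2} N^{−k}. ∎

**Corollary 9.** *Let M ≥ 1, and let R be a random gluing that takes each value with probability at most (M/N)^{3N/2}. Then, with probability at least 1 − 2^{−N},*

ocp(G_s(R)) ≤ 2N log(400sM) / log N.

**Proof.** By Lemma 8, the failure probability is at most (400sM)^{3N/2−2N}. ∎

### 3.3 The integrality gap

In this subsection and the next, n and N ≤ n/36 are given. We take the largest even s with 9s²N ≤ n, and pad G_s(R) with isolated vertices until it has n vertices. Padding changes neither gap nor ocp, and

sN ≥ √(nN)/6.  (1)

**Proof of Theorem 2.** Suppose first that k ≤ √n. The claimed bound is then of order √(nk).

Draw two vertices joined by three edges in the plane, and twist one of the edges. This gluing has φ = 1. Its surface is a Möbius band with a hole, which has no two disjoint one-sided curves. Taking k copies and applying Lemma 7 and (1) proves this case.

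Now suppose that k > √n, and put y = n/(k log n) ≥ 1. For a small constant c₁ > 0, let

N₀ = c₁ k log n / log(2y),

and choose an even N between N₀/2 and N₀. For large n, we have n^{1/3} ≤ N ≤ n/36 and s ≤ y/√c₁.

Let R be a uniformly random gluing. There are (3N−1)!!·2^{3N/2} ≥ N^{3N/2} gluings, so Corollary 9 applies with M = 1. With high probability,

ocp ≤ 6c₁ log(400/√c₁) · k,

and this is at most k if c₁ is small enough.

For a fixed matching of the ports and a fixed coloring, the 3N/2 edges are frustrated independently with probability 1/2. The probability that at most N/20 of them are frustrated is at most 2^{−1.1N}. There are 2^N colorings, so φ(R) > N/20 with high probability.

By Lemma 7 and (1), the gap is then Ω(√(nN)), which is the claimed bound. ∎

### 3.4 Hardness

Let uncut(Γ) be the minimum number of edges left uncut by a bipartition of Γ. There is η > 0 for which the following problem is NP-hard. Given a cubic graph Γ on m vertices and an integer u, distinguish

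uncut(Γ) ≤ u from uncut(Γ) ≥ u + ηm.

This follows from the PCP theorem and the linear-size reductions of [19, 1]. By Dinur's quasi-linear PCP [6], the randomized ETH also rules out randomized algorithms for this problem with running time 2^{O(m^{1/(1+ε)})}, for every ε > 0.

**Proof of Theorem 3(a).** Choose n, polynomial in m, such that k′ = min(k(n), n/36) is at least m. Let R consist of ⌊k′/m⌋ copies of Γ, with every edge twisted. Then k′/2 ≤ N ≤ k′ and φ(R) = (N/m)·uncut(Γ).

By Lemma 7, the resulting graph has ocp ≤ k. Its stability number differs between the two cases by at least ηsN/2. By (1), this is Ω(√(nk)), with a constant that does not depend on ε. ∎

For part (b), we need hard gluings with enough entropy for Corollary 9. We replace each vertex by an expander, as in [19], and choose the expanders at random.

**Lemma 10.** *Given Γ and an integer N₀ that is at least a sufficiently large constant times m, one can sample in expected time polynomial in N₀ a gluing R with the following properties. Its size N ∈ [N₀/2, N₀] and an integer τ = Θ(N/m) depend only on m and N₀, and*

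- *τ(uncut(Γ) − ηm/2) ≤ φ(R) ≤ τ·uncut(Γ);*
- *every value of R has probability at most (M/N)^{3N/2}, where M = O(m).*

**Proof.** Fix an integer a ≥ max(2, 60/η). Let D be a multiple of 18a, and put τ = D/(9a). Choose D so that N = m(D + 3τ) lies in the required range.

For each vertex of Γ, choose a uniformly random labeled cubic graph on D vertices with second eigenvalue at most 2.9. Almost all cubic graphs have this property [11], so rejection sampling works. In such a graph, every set S of at most D/2 vertices has at least |S|/20 outgoing edges.

Using a spanning tree, find 3τ disjoint connected parts in this graph, each with at least a vertices. Subdivide one edge in each part by a new *terminal*, and number the terminals at random. Call the resulting graph a *cloud*. All its edges are untwisted.

According to their numbers, assign τ terminals of each cloud to each incident edge of Γ. For each edge of Γ, join the two groups of terminals by a random perfect matching of twisted edges. Number the ports by any fixed rule.

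The gluing R determines all the random choices. For constants c₂, c₃ > 0, the number of equally likely outcomes is at least

( (c₂D)^{3D/2} · (3τ)! · (τ!)^{3/2} )^m ≥ (c₃D)^{3N/2}.

Since N ≤ 2mD, this proves the second property.

Coloring each cloud with a single color gives the upper bound on φ(R).

For the lower bound, take an optimal coloring of R. Color each vertex of Γ by the majority color among the D original vertices of its cloud. If a cloud has f frustrated edges, at most 20f of these vertices have the minority color.

Call a terminal *bad* if it has the minority color. Its part then either contains a frustrated edge or is entirely of the minority color. So the cloud has at most (1 + 20/a)f bad terminals.

Over an uncut edge of Γ, each of the τ twisted edges is frustrated or has a bad end. Hence

τ·uncut(Γ) ≤ (1 + 20/a) φ(R).

Since uncut(Γ) ≤ 3m/2 and a ≥ 60/η, the lower bound follows. ∎

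**Proof of Theorem 3(b).** We may assume that ε ≤ 1. Let n = 2^{⌈m^{1/(1+ε)}⌉}, so that m ≤ log^{1+ε} n ≤ k. An algorithm for the gap problem that runs in time polynomial in n would contradict the randomized ETH.

If k ≤ √n, then log n/log(n/k) ≤ 2, and the reduction from part (a) suffices.

Otherwise, put y = n/k ≥ log n, and apply Lemma 10 with

N₀ = ⌊ k log n / (18 log y) ⌋.

For large n, we have n^{1/3} ≤ N ≤ n/36. Moreover s = O(√y) and M = O(m) = O(y²), so log(400sM) ≤ 3 log y. By Corollary 9, with high probability

ocp ≤ 18N log y / log n ≤ k.

By Lemmas 7 and 10, the stability number differs between the two cases by at least sτηm/4 = Ω(sN). By (1), this is

Ω( √(nk · log n / log(n/k)) ).

An estimate whose error is a sufficiently small constant times this quantity therefore decides the gap problem. ∎

## References

1. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.
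2. A. Bock, Y. Faenza, C. Moldenhauer, and A. J. Ruiz-Vargas. Solving the stable set problem in terms of the odd cycle packing number. *FSTTCS*, 2014.
3. D. Bulavka, É. Colin de Verdière, and N. Fuladi. Computing shortest closed curves on non-orientable surfaces. *SoCG*, 2024.
4. M. Choi, M. Gorsky, G. Kim, C. McFarland, and S. Wiederrecht. Odd-Cycle-Packing-treewidth: On the Maximum Independent Set problem in odd-minor-free graph classes. arXiv:2511.10019.
5. M. Conforti, S. Fiorini, T. Huynh, G. Joret, and S. Weltge. The stable set problem in graphs with bounded genus and bounded odd cycle packing number. *SODA*, 2020.
6. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
7. H. Djidjev and S. Venkatesan. Planarization of graphs embedded on surfaces. *WG*, 1995.
8. V. Dujmović, P. Morin, and D. R. Wood. Layered separators in minor-closed graph classes with applications. *J. Combin. Theory Ser. B*, 2017.
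9. L. Esperet and M. Stehlík. The width of quadrangulations of the projective plane. *J. Graph Theory*, 2018.
10. S. Fiorini, G. Joret, S. Weltge, and Y. Yuditsky. Integer programs with bounded subdeterminants and two nonzeros per row. *J. ACM*, 2025.
11. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.
12. N. Garg, V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 1996.
13. J. Geelen, B. Gerards, B. Reed, P. Seymour, and A. Vetta. On the odd-minor variant of Hadwiger's conjecture. *J. Combin. Theory Ser. B*, 2009.
14. M. Gorsky, M. T. Seweryn, and S. Wiederrecht. Polynomial bounds for the Graph Minor Structure Theorem. arXiv:2504.02532.
15. M. Grohe and D. Marx. Structure theorem and isomorphism test for graphs with excluded topological subgraphs. *SIAM J. Comput.*, 2015.
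16. J. Grossman, D. Kulkarni, and I. Schochetman. On the minors of an incidence matrix and its Smith normal form. *Linear Algebra Appl.*, 1995.
17. L. Guth, H. Parlier, and R. Young. Pants decompositions of random surfaces. *Geom. Funct. Anal.*, 2011.
18. E. Győri, A. Kostochka, and T. Łuczak. Graphs without short odd cycles are nearly bipartite. *Discrete Math.*, 1997.
19. C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 1991.
20. B. Reed. Mangoes and blueberries. *Combinatorica*, 1999.
21. N. Robertson and P. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory Ser. B*, 1995.
22. A. Schrijver. Disjoint circuits of prescribed homotopies in a graph embedded on a compact surface. *J. Combin. Theory Ser. B*, 1991.
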